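# Single-Letter Coding Can Be Suboptimal for Secret-Key Generation from Private Identifiers over Degraded Compound Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider secret-key generation from a physical identifier when the channels to the decoder and to an eavesdropper (Eve) belong to known finite sets. Yachongka and Chou derived single-letter inner and outer bounds for this problem and showed that they coincide for scalar Gaussian identifiers with noiseless enrollment. When a key can be generated in that case, every channel of Eve is degraded with respect to every channel of the decoder. We show that this ordering does not make the inner bound tight, even with noiseless enrollment. First, we construct a degraded discrete source with three decoder states and two states for Eve, and determine its key capacity at one privacy-leakage rate. This capacity lies strictly between the two bounds, and no finite-letter extension of the inner bound attains it. Both numbers of states are minimal. Second, we construct a degraded six-dimensional Gaussian source for which, at one leakage rate, a Gaussian test channel is optimal among all single-letter test channels but is outperformed by a test channel on two symbols. The gaps that we prove are small in relative terms.

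**Index Terms**—Compound channels, degraded channels, key generation, multi-letter bounds, privacy leakage, PUFs.

## I. Introduction

A device can be authenticated with a key extracted from a physical identifier, such as the response of a physical unclonable function (PUF). At enrollment, an encoder measures the identifier and publishes helper data. At authentication, a decoder recovers the key from the helper data and a new measurement. The helper data should reveal almost nothing about the key and as little as possible about the identifier.

Yachongka and Chou [1] studied this problem when the state $k\in\mathcal K$ of the decoder's channel and the state $l\in\mathcal L$ of Eve's channel are unknown. They bounded the capacity regions of the generated-secret (GS) and chosen-secret (CS) models. Their inner bound uses one test channel for all states, whereas their outer bound allows one for each pair $(k,l)$.

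### A. Motivations

The bounds of [1] meet for scalar Gaussian identifiers with noiseless enrollment [1, Th. 1]. The converse reduces the observations to scalars and then uses degradedness for every pair $(k,l)$. The extension to vector Gaussian identifiers is left open.

Degraded sources are therefore the natural class in which to look for a general capacity theorem. Their key capacity is already known to be single-letter when storage and privacy are unconstrained [6, Th. 3]. We ask whether the inner bound remains tight for this class under a privacy constraint.

### B. Related Work

For known channels, the trade-offs among key, storage, and privacy-leakage rates have single-letter characterizations [2]–[4]. Gaussian test channels are optimal for rate-limited key agreement from vector Gaussian sources [5]. For compound sources, Tavangaran, Boche, and Schaefer gave a rate-limited inner bound [6, Th. 1], which [1] extends to include privacy. To our knowledge, no degraded source was known for which these inner bounds are loose.

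For channel models, degraded compound wiretap channels have a single-letter capacity [7], while structured codes give gains without degradedness [8]. The capacity theorem for degraded compound broadcast channels in [9] assumes an intermediate channel between the two groups of receivers. We assume only that the channels are ordered pairwise.

Our proofs use several earlier ideas. Nair, Xia, and Yazdanpanah disproved the optimality of the Han–Kobayashi region by comparing it with its two-letter extension [10]. Lemma 2 is an entropy form of a counting argument of Katz and Tao [11], in the spirit of [12]. The Gaussian analysis starts from the Hessian of mutual information [13], [14].

### C. Main Challenges and Contributions

The first challenge is that degradedness leaves little room for coding across symbols. The usual telescoping argument converts a block test channel into a single-letter one that is at least as good for any fixed state of Eve. A counterexample must make these conversions incompatible.

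The second challenge is to bound all single-letter test channels by an inequality that fails for blocks. In the discrete case, we use a sum-difference inequality that holds for symbols of one type but fails when two types are combined. In the Gaussian case, we use a superharmonicity property that depends on the symmetry of a real $2\times2$ matrix.

Our contributions, all for noiseless enrollment and both secret models, are as follows.

- We give a degraded discrete source with $(|\mathcal K|,|\mathcal L|)=(3,2)$ whose key capacity at leakage rate $7/32$ is exactly $11/16$. Both bounds of [1] miss this value, and so does every finite-letter extension of the inner bound.
- We give a degraded vector Gaussian source with $(|\mathcal K|,|\mathcal L|)=(3,600)$ for which the inner bound is loose, even with non-Gaussian auxiliary variables. Thus, the tightness in [1, Th. 1] does not extend to degraded vector identifiers.

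We also show by a standard argument that the numbers of states in the discrete example are minimal, and that the inner bound overestimates the leakage of a degraded discrete source by a factor of at most $|\mathcal L|$.

### D. Modeling Assumptions

The identifier is i.i.d., the channels are memoryless, and the state is fixed over the block. The encoder observes the identifier without noise. Eve is passive and reads the helper data.

### E. Notation and Paper Organization

We write $[1:n]=\{1,\dots,n\}$ and $X_{\mathcal E}=(X_t)_{t\in\mathcal E}$. The symbol $\preceq$ denotes the positive semidefinite order. For a channel output $W$ and a test channel $U-X^n-W^n$, define

$$D_U(W^n)\triangleq I(U;X^n|W^n)=I(U;X^n)-I(U;W^n).$$

Section II states the problem, Section III presents the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Statement

The encoder observes $X^n$. In state $(k,l)$, the decoder observes $Y_k^n$ and Eve observes $Z_l^n$. In the GS model, the encoder maps $X^n$ to helper data $J\in\mathcal J$ and a key $S\in\mathcal S$. In the CS model, $S$ is uniform and independent of the observations, and $J$ is a function of $(X^n,S)$. The decoder forms an estimate $\hat S_k$ from $(J,Y_k^n)$.

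**Definition 1** ([1]). A tuple $(R_S,R_J,R_L)$ is achievable if, for every $\delta>0$ and all large $n$, there is a code such that, for all $(k,l)$,

$$\mathbb P\{\hat S_k\ne S\}\le\delta,\qquad H(S)+n\delta\ge\log|\mathcal S|\ge n(R_S-\delta),\qquad \log|\mathcal J|\le n(R_J+\delta),$$

$$I(S;J,Z_l^n)\le n\delta,\qquad I(X^n;J|Z_l^n)\le n(R_L+\delta).$$

In either model, $C(R)$ denotes the supremum of $R_S$ over achievable tuples with $R_L=R$.

**Definition 2.** The source is *degraded* if $P_{Z_l|X}$ is stochastically degraded with respect to $P_{Y_k|X}$ for every $(k,l)$.

For noiseless enrollment, the key and leakage constraints of the inner bound [1, Prop. 1] are, in both models,

$$
\begin{aligned}
R_S&\le\min_kI(Y_k;U|V)-\max_lI(Z_l;U|V),\\
R_L&\ge\max_kI(X;U|V,Y_k)+\max_kI(X;V|Y_k)+\min_kI(Y_k;V)-\min_lI(Z_l;V),
\end{aligned}\tag{1}
$$

where $V-U-X-(Y_k,Z_l)$. For constant $V$, the storage rate is $\max_kD_U(Y_k)$ in the GS model and is larger by $R_S$ in the CS model. The outer bound [1, Prop. 2] is the intersection over $(k,l)$ of the corresponding single-state regions.

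Define the $n$-letter key rate

$$C_n(R)\triangleq\frac1n\sup_{P_{U|X^n}}\Big\{\min_lD_U(Z_l^n)-\max_kD_U(Y_k^n):\ \max_kD_U(Y_k^n)\le nR\Big\}.\tag{2}$$

**Lemma 1.** For a degraded source, the supremum of the key rates allowed by (1) at leakage rate $R$ is $C_1(R)$. If the alphabets are finite, then in both models

$$\sup_nC_n(R)\le C(R)\le\inf_{\delta>0}\sup_nC_n(R+\delta).\tag{3}$$

*Proof.* See Appendix A. ∎

Hence $C_n$ is the inner bound of [1] applied to blocks of $n$ symbols.

## III. Main Results

### A. Discrete Sources

Fix $m\ge1$ and take logarithms to the base $5^m$. Let $X=(T,A,B,\Omega)$ have independent components, with $T$ uniform on $\{1,2\}$ and $A,B,\Omega$ uniform on $\mathbb F_5^m$. We call $T$ the *type* of the symbol. Define

$$f_*=(A,B),\quad f_0=0,\quad f_1=A,\quad f_2=B,\quad f_3=A+B,\quad f_4=\begin{cases}A-B,&T=1,\\2A+B,&T=2.\end{cases}$$

Each receiver observes $(T,i,f_i)$ for a random index $i$ independent of $X$, together with a version of $\Omega$.

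| Receiver | Law of $i$ | Observation of $\Omega$ |
|---|---|---|
| $Y_k$, $k=1,2,3$ | $k$ with probability $1/4$, otherwise $*$ | noiseless |
| $Z_1$ | $0$ with probability $1/4$, otherwise $*$ | independently erased with probability $15/32$ |
| $Z_2$ | uniform on $\{1,2,3,4\}$ | noiseless |

**Theorem 1.** This source is degraded. In both models, at $R=7/32$:

1. $C(R)=11/16$;
2. $C_1(R)\le175/256$;
3. $C_n(R)<C(R)$ for every $n$;
4. the outer bound of [1] allows the key rate $23/32$.

In the GS model, the key rate $11/16$ is achieved with storage rate $7/32$.

*Proof.* The proof is given in Appendix B. The encoder pairs symbols of opposite types and adds their components $(A,B)$. Two erasures of the same decoder then cost only one helper symbol. The uncertainties left by the two versions of $f_4$ do not overlap, so both still contribute to the key. A sum-difference inequality shows that this effect is unavailable within one type. Part 3 follows from the equality conditions, which would force the two types to occur equally often in every block. ∎

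The next proposition shows that a counterexample needs this many states.

**Proposition 1.** For a degraded source with finite alphabets and $R>0$, we have $C(R)\le C_1(|\mathcal L|R)$. If $|\mathcal K|\le2$, then $C(R)=C_1(R)$.

*Proof.* See Appendix A, which applies the standard telescoping identity [15]. ∎

Repeating states in Theorem 1 gives the following consequence.

**Corollary 1.** Fix $|\mathcal K|$ and $|\mathcal L|$. The equality $C(R)=C_1(R)$ holds for all degraded finite-alphabet sources and all $R>0$ if and only if $|\mathcal K|\le2$ or $|\mathcal L|=1$.

### B. Gaussian Sources

We now use natural logarithms. Let $\lambda=1/20000$ and $\mathbf X\sim\mathcal N(\mathbf 0,(2/\lambda)\mathbf I_6)$. For a symmetric matrix $\mathbf N$ with $\mathbf 0\prec\mathbf N\prec\lambda^{-1}\mathbf I$, define the six-antenna channel

$$\mathbf W_{\mathbf N}=(\mathbf N^{-1}-\lambda\mathbf I)^{1/2}\mathbf X+\boldsymbol\xi,\qquad\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_6).\tag{4}$$

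Let $U_0=\mathbf X+\mathbf X'$, where $\mathbf X'$ is an independent copy of $\mathbf X$. Then $\mathbf N=\mathrm{Cov}(\mathbf X|U_0,\mathbf W_{\mathbf N})$ and

$$D_{U_0}(\mathbf W_{\mathbf N})=-\tfrac12\log\det(\mathbf I-\lambda\mathbf N/2).\tag{5}$$

Identify $\mathbb R^6$ with $\mathbb C^3$, and let $\omega$ be a primitive cube root of unity. We use the following orthogonal projections:

- $\boldsymbol\Pi_i$ projects onto the $i$-th complex coordinate;
- $\mathbf P_{i,\theta}$ projects onto the real line at angle $\theta$ in that coordinate;
- $\mathbf Q_k$ projects onto the complex line spanned by $(1,\omega^k,\omega^{2k})$.

The decoder's channels are $\mathbf Y_k=\mathbf W_{\mathbf M_k}$ and Eve's channels are $\mathbf Z_l=\mathbf W_{\mathbf N_l}$, where

$$\mathbf M_k=\mathbf I+25\mathbf Q_k,\qquad\mathbf N_l=101\,\mathbf I-90\,\boldsymbol\Pi_i+18000\,\mathbf P_{i,\theta}.\tag{6}$$

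Here $k\in[1:3]$ and $l=(i,\theta)$, with $i\in[1:3]$ and $\theta\in\{0,\pi/200,\dots,199\pi/200\}$. By (5), the numbers $r_0\triangleq D_{U_0}(\mathbf Y_k)$ and $z_0\triangleq D_{U_0}(\mathbf Z_l)$ do not depend on the state.

**Theorem 2.** This source is degraded, and in both models

$$C_1(r_0)=z_0-r_0<C(r_0).$$

The supremum defining $C_1$ is over all test channels and is attained by $U_0$. A larger key rate is achieved by a Gaussian test channel on two symbols.

*Proof.* The proof is given in Appendix C. We show that averaging Eve's channel over the angle $\theta$ cannot help a single-letter test channel, and deduce an extremal inequality that is tight for $U_0$. We then couple two symbols through a rotation by $\pi/2$. This coupling is antisymmetric, and it violates the extremal inequality. ∎

### C. Numerical Examples

For the discrete source, the key rates at $R=7/32$ compare as follows.

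| Inner bound | Capacity | Allowed by the outer bound |
|---|---|---|
| at most $175/256$ | $176/256$ | $184/256$ |

The inner bound therefore loses at least $m\log_2(5)/256$ bits per symbol. This loss is unbounded in $m$, although the relative loss that we prove is only $1/176$.

For the Gaussian source, $r_0\approx7.0\times10^{-4}$ and $C_1(r_0)\approx0.304$ nats. The improvement in Theorem 2 comes from a local perturbation and is very small. Neither example has been optimized.

## IV. Concluding Remarks and Future Directions

Pairwise degradedness does not make the inner bound of [1] tight. The bound can fail with three decoder states and two states for Eve, and passing to blocks of a fixed length does not repair it. It can also fail for vector Gaussian identifiers at a point where a Gaussian test channel optimizes it. A capacity proof for such identifiers must therefore do more than establish Gaussian optimality in (1).

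Two questions remain open here. The first is whether the factor $|\mathcal L|$ in Proposition 1 can be replaced by an absolute constant. The second is how far the dimension and the number of Eve's states in Theorem 2 can be reduced.

## Appendix A: Proof of Lemma 1 and Proposition 1

### A. Proof of Lemma 1

Degradedness gives $I(Y_k;V)\ge I(Z_l;V)$ for all $(k,l)$. Thus, (1) implies

$$R_S\le\min_{k,l}\{I(Y_k;U)-I(Z_l;U)\},\qquad R_L\ge\max_kD_U(Y_k).$$

A constant $V$ attains both bounds, which proves the first claim. Applying (1) to blocks gives the lower bound in (3).

For the upper bound, take a code as in Definition 1 and set $U=(J,S)$. Fano's inequality gives $H(S|J,Y_k^n)\le F\triangleq1+\delta\log|\mathcal S|$. For all $(k,l)$,

$$
\begin{aligned}
\log|\mathcal S|-2n\delta-F&\overset{(a)}\le I(S;Y_k^n|J)-I(S;Z_l^n|J)\overset{(b)}\le D_U(Z_l^n)-D_U(Y_k^n),\\
D_U(Y_k^n)&\le I(X^n;J|Y_k^n)+F\overset{(b)}\le I(X^n;J|Z_l^n)+F\le n(R+\delta)+F,
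\end{aligned}
$$

where (a) uses uniformity, secrecy, and Fano's inequality, and (b) uses $I(J;Y_k^n)\ge I(J;Z_l^n)$. The first line also shows that $\log|\mathcal S|=O(n)$. Letting $n\to\infty$ and then $\delta\downarrow0$ completes the proof. ∎

### B. Proof of Proposition 1

Let $U$ be feasible in (2), and let $Q$ be independent and uniform on $[1:n]$. For channels $W$ and $W'$, regard

$$U_{W,W'}\triangleq(Q,U,W^{Q-1},W'^{\,n}_{Q+1})$$

as the output of a test channel with input $X_Q$. We write $X$ for the identity channel, so that $D_{U'}(X)=0$ for every $U'$. We use two facts.

(F1) Telescoping $I(U;W^t,W'^{\,n}_{t+1})$ over $t$, and using independence across symbols, gives

$$D_{U_{W,W'}}(W')-D_{U_{W,W'}}(W)=\tfrac1n\big[D_U(W'^{\,n})-D_U(W^n)\big].$$

(F2) If $X-W_1-W_2$, then $D_{U'}(W_2)-D_{U'}(W_1)=I(U';W_1|W_2)$, which cannot increase when $U'$ is degraded. Degrading $W$ or $W'$ degrades $U_{W,W'}$.

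Set $U_l=U_{X,Z_l}$. Comparing it with $U_{X,Y_k}$ and with $U_{Y_k,Z_l}$ gives, for every $k$,

$$D_{U_l}(Y_k)\le R,\qquad D_{U_l}(Z_l)-D_{U_l}(Y_k)\ge\tfrac1n\big[D_U(Z_l^n)-D_U(Y_k^n)\big].\tag{7}$$

Let $U^*$ collect conditionally independent outputs of these $|\mathcal L|$ test channels. Then $D_{U^*}(Y_k)\le\sum_lD_{U_l}(Y_k)\le|\mathcal L|R$. By (F2), $U^*$ satisfies the second inequality in (7) for all $(k,l)$. Hence $C_n(R)\le C_1(|\mathcal L|R)$.

If $|\mathcal K|\le2$, use $U_{Y_1,Y_2}$, with $Y_2=Y_1$ when $|\mathcal K|=1$. Comparison with $U_{Y_1,X}$ and $U_{X,Y_2}$ gives the first inequality in (7). Comparison with $U_{Y_1,Z_l}$ and $U_{Z_l,Y_2}$ gives the second for all $(k,l)$. Hence $C_n(R)\le C_1(R)$.

Finally, $C_1$ is concave by time sharing and thus continuous on $(0,\infty)$. Both claims follow from (3). ∎

## Appendix B: Proof of Theorem 1

We first check degradedness. To obtain $Z_1$ from $Y_k$, replace the view $f_k$ by $f_0$ and erase $\Omega$ with probability $15/32$. To obtain $Z_2$, keep the view $f_k$ when it occurs. Otherwise, use $f_*$ to compute $f_i$ for a uniform $i\in[1:4]\setminus\{k\}$.

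For Part 4, take $V$ constant and $U=(T,\Omega,f_k)$ in state $(k,l)$. Then $D_U(Y_k)=0$, $D_U(Z_1)=1/4+15/32=23/32$, and $D_U(Z_2)=3/4$.

In the following, $\Xi_t=(A_t,B_t)$, $\mathcal T_j=\{t:T_t=j\}$, and

$$\nu_n\triangleq\mathbb E\min\{|\mathcal T_1|,|\mathcal T_2|\}.$$

Note that $\nu_n<n/2$ for every $n$, and that $\nu_n/n\to1/2$.

### A. Achievability Proof

Pair the elements of $\mathcal T_1$ and $\mathcal T_2$ in increasing order until one set is exhausted. Let $U$ consist of $T^n$, $\Omega^n$, and the sums $\Xi_t+\Xi_{t'}$ over all pairs $(t,t')$.

Given views $f_i$ and $f_{i'}$ of the two symbols of a pair, their sum is uniform on a coset of $\ker f_i+\ker f_{i'}$. The five forms $A$, $B$, $A+B$, $A-B$, and $2A+B$ are pairwise linearly independent over $\mathbb F_5$. The conditional entropy of the sum is therefore as follows.

- For $Y_k$, it is $1$ with probability $7/16$ and $0$ otherwise.
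- For $Z_1$, it is $2$ with probability $7/16$ and $0$ otherwise.
- For $Z_2$, it is $1$ when $i=i'\in\{1,2,3\}$, which has probability $3/16$, and $2$ otherwise.

Distinct pairs are conditionally independent, so

$$D_U(Y_k^n)=\tfrac7{16}\nu_n,\qquad D_U(Z_1^n)=\tfrac{14}{16}\nu_n+\tfrac{15}{32}n,\qquad D_U(Z_2^n)=\tfrac{29}{16}\nu_n.$$

Since $n>2\nu_n$, we obtain $C_n(7/32)\ge22\nu_n/(16n)$, which tends to $11/16$. The GS storage rate is at most $7/32$.

### B. Converse Proof

**Lemma 2** (after [11]). Let $A$ and $B$ be arbitrarily dependent random elements of a finite abelian group. Let $h_0=H(A,B)$. Let $h_1,h_2,h_3,h_4$ be the entropies of $(A,B)$ given $A$, $B$, $A+B$, and $A-B$, respectively. Then

$$2(h_1+h_2+h_3)\le3h_0,\tag{8}$$

$$5(h_1+h_2+h_3)\le7h_0+h_4.\tag{9}$$

*Proof.* Any two of $A$, $B$, and $A+B$ determine $(A,B)$. Hence $h_j+h_k\le h_0$ for distinct $j,k\in[1:3]$, and summing gives (8).

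Let $\Theta=(A,B,B')$, where $B$ and $B'$ are conditionally i.i.d. given $A$. Then $H(\Theta)=h_0+h_1$. Define

$$\phi_1=(A+B,A+B'),\qquad\phi_2=(B,B'),\qquad\phi_3=(A+B,B').$$

Form a Markov chain $\Theta_0,\dots,\Theta_3$ of copies of $\Theta$ by drawing $\Theta_j=(A_j,B_j,B_j')$ from the law of $\Theta$ conditioned on $\phi_j(\Theta_j)=\phi_j(\Theta_{j-1})$. Then

$$
\begin{aligned}
H(\Theta_0,\dots,\Theta_3)&=4H(\Theta)-\textstyle\sum_jH(\phi_j)\\
&\ge4H(\Theta)-3H(B)-3H(A+B)\\
&=-2h_0+4h_1+3h_2+3h_3.
\end{aligned}
$$

The matching conditions imply

$$A_3-B_3'=A_2+B_2-B_2'-B_3=A_2+B_0-B_0'-B_3.$$

Thus, $(\Theta_0,A_2,B_3)$ determines $A_3-B_3'$, and leaves entropy at most $h_4$ in $(A_3,B_3')$. Once this pair is also known, we know $\Theta_3$. We then recover $\Theta_2$ from $A_2$ and $\phi_3$, and $\Theta_1$ from $\phi_1$ and $\phi_2$. Therefore,

$$H(\Theta_0,\dots,\Theta_3)\le H(\Theta)+H(A)+H(B)+h_4=3h_0-h_2+h_4.$$

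The two estimates give $4h_1+4h_2+3h_3\le5h_0+h_4$. Adding $h_1+h_3\le h_0$ and $h_2+h_3\le h_0$ gives (9). ∎

By the support lemma [15], the supremum in (2) is attained by a finite-valued $U$. Fix such a $U$. For $\tau\in\{1,2\}^n$, $\mathcal E\subseteq[1:n]$, and $i\in\{0,\dots,4\}$, define

$$\eta_i(\tau,\mathcal E)\triangleq H\big(\Xi_{\mathcal E}\,\big|\,U,\Omega^n,\Xi_{\mathcal E^c},(f_i(X_t))_{t\in\mathcal E},T^n=\tau\big).$$

Apply Lemma 2 to the conditional laws of $(A_{\mathcal E},B_{\mathcal E})$. The numbers $\eta_i$ always satisfy (8). They also satisfy (9) whenever $\tau$ is constant on $\mathcal E$. For type 2, this follows by applying the lemma to $(A,-A-B)$, whose sum is $-B$ and whose difference is $2A+B$.

Let $e_i$ be the mean of $\eta_i$ when $\tau$ is uniform and $\mathcal E$ contains each index independently with probability $1/4$. Set $x=\min\{e_1,e_2,e_3\}$. We have

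$$D_U(Y_k^n)=\frac n4-e_k,\qquad D_U(Z_1^n)\overset{(a)}\le\frac{31n}{32}-e_0,\qquad D_U(Z_2^n)\overset{(b)}\le n-\sum_{i=1}^4e_i.$$

Here (a) follows by conditioning on $\Omega^n$ in $H(X^n|U,Z_1^n)$. For (b), partition $[1:n]$ into four sets according to Eve's view. Expand $H(X^n|U,Z_2^n)$ by the chain rule over these sets, and condition each term on all $\Xi_t$ outside its set. Each set has the law of $\mathcal E$.

Consequently, $x\ge n(1/4-R)$ and

$$nC_n(R)\le\tfrac{23}{32}n-e_0+x,\tag{10}$$

$$nC_n(R)\le\tfrac34n-2x-e_4.\tag{11}$$

*Analysis of the Capacity:* By (8), $e_0\ge2x$. Thus, (10) gives $C_n(R)\le R+15/32$ for all $n$ and $R$. By (3), $C(7/32)\le11/16$, which completes Part 1.

*Analysis of the Single-Letter Bound:* For $n=1$, (9) always applies, so $7e_0+e_4\ge15x$. Adding seven times (10) to (11) gives

$$8C_1(R)\le\tfrac{185}{32}+5x-7e_0-e_4\le\tfrac{185}{32}-10x.$$

At $R=7/32$ we have $x\ge1/32$, and Part 2 follows.

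*Analysis of Finite Blocks:* Suppose that $C_n(7/32)=11/16$. Since $x\ge n/32$, (11) forces $x=n/32$ and $e_4=0$. Then (10) gives $e_0\le2x$. Hence $e_0=n/16$, and (8) is an equality on average.

Every $(\tau,\mathcal E)$ has positive probability. It follows that $\eta_4=0$ and $\eta_1+\eta_2+\eta_3=\frac32\eta_0$ for every $(\tau,\mathcal E)$. For $\mathcal E=\mathcal T_j$, (9) becomes $\frac{15}2\eta_0\le7\eta_0$, so $\eta_0(\tau,\mathcal T_j)=0$. Thus, given $U'\triangleq(U,\Omega^n)$ and $T^n=\tau$, the vectors $\Xi_{\mathcal T_1}$ and $\Xi_{\mathcal T_2}$ determine each other.

Condition on $T^n=\tau$, fix $\mathcal E\cap\mathcal T_1$, and average over $\mathcal E\cap\mathcal T_2$. Then

$$
\begin{aligned}
\mathbb E\,\eta_0(\tau,\mathcal E)&\overset{(a)}=\mathbb E\,H(\Xi_{\mathcal E\cap\mathcal T_2}|U',\Xi_{\mathcal E^c})\\
&\overset{(b)}\le\frac14\sum_{t\in\mathcal T_2}H\big(\Xi_t\,\big|\,U',\Xi_{\mathcal T_1\setminus\mathcal E},\Xi_{\mathcal T_2\cap[1:t-1]}\big)\\
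&=\tfrac14H(\Xi_{\mathcal T_2}|U',\Xi_{\mathcal T_1\setminus\mathcal E})\\
&\overset{(c)}\le\tfrac14H(\Xi_{\mathcal E\cap\mathcal T_1})=\tfrac12|\mathcal E\cap\mathcal T_1|,
\end{aligned}
$$

where (a) holds because $\Xi_{\mathcal T_2}$ determines $\Xi_{\mathcal T_1}$, (b) follows from the chain rule after dropping conditions, and (c) holds because $\Xi_{\mathcal T_1}$ determines $\Xi_{\mathcal T_2}$.

Averaging over $\mathcal E\cap\mathcal T_1$ gives the bound $|\mathcal T_1|/8$. Exchanging the types gives $|\mathcal T_2|/8$. Therefore $e_0\le\nu_n/8<n/16$, a contradiction. This proves Part 3. ∎

## Appendix C: Proof of Theorem 2

We first check degradedness. Let $\mathbf E=100\,\mathbf I-90\,\boldsymbol\Pi_i$, so that $\mathbf E^{-1}=(\mathbf I+9\boldsymbol\Pi_i)/100$. Since $\mathbf Q_k\boldsymbol\Pi_i\mathbf Q_k=\mathbf Q_k/3$, we have $\mathbf Q_k\mathbf E^{-1}\mathbf Q_k=\mathbf Q_k/25$. This implies $25\mathbf Q_k\preceq\mathbf E$, and hence $\mathbf M_k\preceq\mathbf N_l$. Channel (4) is equivalent to adding noise of covariance $(\mathbf N^{-1}-\lambda\mathbf I)^{-1}$, which increases with $\mathbf N$. Thus, the source is degraded.

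We will also use

$$\sum_k\mathbf M_k=28\,\mathbf I,\qquad\frac1{600}\sum_l\mathbf N_l=3071\,\mathbf I.\tag{12}$$

### A. Converse Proof for Single-Letter Test Channels

Fix a test channel with $I(U;\mathbf X)<\infty$. This holds whenever $D_U(\mathbf Y_k)$ is finite. Define

$$g(\mathbf N)\triangleq D_U(\mathbf W_{\mathbf N})-D_{U_0}(\mathbf W_{\mathbf N}),\qquad\psi(s)\triangleq g(s\mathbf I).$$

**Lemma 3.** The following hold whenever the arguments of $g$ lie between $\mathbf 0$ and $\lambda^{-1}\mathbf I$ strictly.

1. If $\mathbf N\preceq\mathbf N'$, then $\nabla g(\mathbf N')\preceq\nabla g(\mathbf N)$.
2. The function $\psi$ is concave, and $\liminf_{s\downarrow0}\psi(s)\ge0$.
3. $g(\mathbf N+\mathbf N')\le g(\mathbf N)+g(\mathbf N')$.
4. For $a>0$, $\frac1\pi\int_0^\pi g(\mathbf N+a\mathbf P_{i,\varphi})\,d\varphi\le g(\mathbf N+\frac a2\boldsymbol\Pi_i)$.

*Proof.* For $\mathbf B\succ\mathbf 0$, let $\iota(\mathbf B)=I(\mathbf X;\mathbf B^{1/2}\mathbf X+\boldsymbol\xi|U)$. Let $\boldsymbol\Gamma$ be the random conditional covariance of $\mathbf X$ given this output and $U$. For inputs with finite fourth moments, mutual information is twice differentiable in $\mathbf B$, with

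$$d\iota[\boldsymbol\Delta]=\tfrac12\mathbb E\,\mathrm{tr}(\boldsymbol\Delta\boldsymbol\Gamma),\qquad d^2\iota[\boldsymbol\Delta,\boldsymbol\Delta']=-\tfrac12\mathbb E\,\mathrm{tr}(\boldsymbol\Delta\boldsymbol\Gamma\boldsymbol\Delta'\boldsymbol\Gamma)$$

for symmetric $\boldsymbol\Delta,\boldsymbol\Delta'$ [13], [14, Lemma 4]. We apply these formulas given $U=u$ and average over $u$. Dominated convergence applies because $\mathbb E\|\mathbf X\|^4<\infty$.

Since $D_U(\mathbf W)=I(U;\mathbf X)-I(\mathbf X;\mathbf W)+I(\mathbf X;\mathbf W|U)$, we have

$$g(\mathbf N)=\text{const}+\iota(\mathbf N^{-1}-\lambda\mathbf I)+\tfrac12\log\det\mathbf N.$$

Put $\mathbf K=\mathbf N^{-1}\boldsymbol\Gamma\mathbf N^{-1}$ and $\mathbf G=\mathbf N^{-1}-\mathbf K$. The chain rule gives

$$
\begin{aligned}
d^2g[\boldsymbol\Delta,\boldsymbol\Delta']&=\tfrac12\mathbb E\,\mathrm{tr}\big(-\boldsymbol\Delta\mathbf K\boldsymbol\Delta'\mathbf K+\boldsymbol\Delta\mathbf N^{-1}\boldsymbol\Delta'\mathbf K+\boldsymbol\Delta\mathbf K\boldsymbol\Delta'\mathbf N^{-1}-\boldsymbol\Delta\mathbf N^{-1}\boldsymbol\Delta'\mathbf N^{-1}\big)\\
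&=-\tfrac12\mathbb E\,\mathrm{tr}(\boldsymbol\Delta\mathbf G\boldsymbol\Delta'\mathbf G).
\end{aligned}\tag{13}
$$

The matrix $\mathbf G$ is symmetric, so (13) is nonpositive for $\boldsymbol\Delta,\boldsymbol\Delta'\succeq\mathbf 0$. This proves Part 1 and the concavity of $\psi$. The rest of Part 2 follows from $D_U\ge0$ and (5).

By Part 1, for small $s>0$,

$$g(\mathbf N+\mathbf N')-g(\mathbf N')\le g(\mathbf N+s\mathbf I)-\psi(s).$$

Letting $s\downarrow0$ proves Part 3.

For Part 4, let $\boldsymbol\Delta_1$ and $\boldsymbol\Delta_2$ equal $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ on the $i$-th diagonal block, and zero elsewhere. If the same block of $\mathbf G$ is $\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}$, then

$$\sum_{j=1}^2\mathrm{tr}(\boldsymbol\Delta_j\mathbf G\boldsymbol\Delta_j\mathbf G)=(\alpha^2+\gamma^2-2\beta^2)+(2\alpha\gamma+2\beta^2)=(\alpha+\gamma)^2\ge0.$$

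By (13), the function $(u,v)\mapsto g\big(\mathbf N+\frac a2(\boldsymbol\Pi_i+u\boldsymbol\Delta_1+v\boldsymbol\Delta_2)\big)$ is superharmonic on the unit disc. Since $2\mathbf P_{i,\varphi}=\boldsymbol\Pi_i+\boldsymbol\Delta_1\cos2\varphi+\boldsymbol\Delta_2\sin2\varphi$, Part 4 is its mean-value inequality. ∎

**Lemma 4** (Extremal inequality). We have

$$\frac1{600}\sum_lg(\mathbf N_l)\le\frac{3071}{28}\sum_kg(\mathbf M_k).$$

*Proof.* Draw $i$ uniformly from $[1:3]$ and, independently, $\varphi$ uniformly from $[0,\pi)$. Let $\theta$ be the grid angle nearest to $\varphi$ modulo $\pi$. Then $l=(i,\theta)$ is uniform, and $|\sin(\theta-\varphi)|\le\pi/400$. Define

$$\mathbf N^\circ=101\,\mathbf I-96\,\boldsymbol\Pi_i+15000\,\mathbf P_{i,\varphi}.$$

This matrix satisfies $\mathbf N^\circ\succeq5\mathbf I$ and has mean $2569\,\mathbf I$. Moreover,

$$\mathbf N_l-\mathbf N^\circ=6\boldsymbol\Pi_i+18000\,\mathbf P_{i,\theta}-15000\,\mathbf P_{i,\varphi}\succeq\mathbf 0,$$

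by the Schur complement condition

$$15000\left(\frac{\cos^2(\theta-\varphi)}{18006}+\frac{\sin^2(\theta-\varphi)}6\right)\le\frac56+2500\Big(\frac\pi{400}\Big)^2<1.$$

By (12), $\mathbf N_l-\mathbf N^\circ$ has mean $502\,\mathbf I$. It follows that

$$
\begin{aligned}
\mathbb E\,g(\mathbf N_l)&\overset{(a)}\le\mathbb E\,g(\mathbf N^\circ)+502\,\psi'(5)\\
&\overset{(b)}\le\mathbb E\,g(101\,\mathbf I+7404\,\boldsymbol\Pi_i)+502\,\psi'(5)\\
&\overset{(c)}\le\psi(28)+2541\,\psi'(28)+502\,\psi'(5)\\
&\overset{(d)}\le\psi(28)+\tfrac{3043}{28}\big(23\,\psi'(28)+5\,\psi'(5)\big)\\
&\overset{(e)}\le\tfrac{3071}{28}\,\psi(28)\overset{(f)}\le\tfrac{3071}{28}\sum_kg(\mathbf M_k).
\end{aligned}
$$

The steps are justified by Lemma 3 as follows.

- (a) By Part 1, the gradient between $\mathbf N^\circ$ and $\mathbf N_l$ is at most $\nabla g(5\mathbf I)$.
- (b) This is Part 4.
- (c) The argument of $g$ dominates $28\mathbf I$ and has mean $2569\,\mathbf I$, so Part 1 applies.
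- (d) The weights of the derivatives sum to $3043$ on both sides, $\psi'(5)\ge\psi'(28)$, and $502<5\cdot3043/28$.
- (e) Part 2 gives $\psi(28)\ge5\psi'(5)+23\psi'(28)$.
- (f) This follows from Part 3 and (12). ∎

Now suppose that $r\triangleq\max_kD_U(\mathbf Y_k)\le r_0$. Lemma 4 gives

$$\min_lD_U(\mathbf Z_l)-r\le z_0-r_0+\Big(\frac{9213}{28}-1\Big)(r-r_0)\le z_0-r_0.$$

Equality holds for $U_0$, so $C_1(r_0)=z_0-r_0$.

### B. Achievability Proof

Let $\boldsymbol\Lambda$ be the real matrix of multiplication by $\sqrt{-1}$ on $\mathbb C^3$. It is orthogonal and antisymmetric. Let $U$ be $(\mathbf X_1,\mathbf X_2)$ plus independent Gaussian noise with inverse covariance

$$\begin{pmatrix}(\lambda/2+p)\mathbf I&t\boldsymbol\Lambda\\-t\boldsymbol\Lambda&(\lambda/2+p)\mathbf I\end{pmatrix},\qquad p=12t^2.$$

This matrix is symmetric, and it is positive definite for small $t$. Set $\mathbf N_p=(\mathbf N^{-1}+p\mathbf I)^{-1}$. Taking a Schur complement in the inverse conditional covariance of $(\mathbf X_1,\mathbf X_2)$ gives

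$$
\begin{aligned}
\tfrac12D_U(\mathbf W_{\mathbf N}^2)-D_{U_0}(\mathbf W_{\mathbf N})&=\tfrac12\log\det(\mathbf I+p\mathbf N)+\tfrac14\log\det(\mathbf I-t^2\mathbf N_p\boldsymbol\Lambda\mathbf N_p\boldsymbol\Lambda^{\mathsf T})\\
&=\Big(6\,\mathrm{tr}\,\mathbf N-\tfrac14\mathrm{tr}(\mathbf N\boldsymbol\Lambda\mathbf N\boldsymbol\Lambda^{\mathsf T})\Big)t^2+O(t^4).
\end{aligned}\tag{14}
$$

The matrix $\mathbf M_k$ has trace $56$ and commutes with $\boldsymbol\Lambda$. Its second trace in (14) is therefore $2\cdot26^2+4=1356$.

The matrix $\mathbf N_l$ has trace $18426$ and consists of three $2\times2$ blocks. Each block contributes twice its determinant to the second trace, which is thus $2(11\cdot18011+2\cdot101^2)=437046$. Hence, for all $(k,l)$,

$$\tfrac12D_U(\mathbf Y_k^2)=r_0-3t^2+O(t^4),\qquad\tfrac12D_U(\mathbf Z_l^2)=z_0+\tfrac{2589}2t^2+O(t^4).$$

For small $t>0$, the leakage rate is below $r_0$ and the key rate is above $z_0-r_0$.

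These rates are achievable by the usual quantization argument [1, Appx. C], [16, Sec. 3.4]. Treat two symbols as one, and write $[\cdot]$ for a finite quantizer. Apply the test channel to $[\mathbf X]$, and quantize its output and all observations. The mutual informations converge as the quantizers are refined, and (1) applies to the finite source with constant $V$.

It remains to account for Eve's unquantized observation. It increases the secrecy leakage per symbol by at most $I([\mathbf X];\mathbf Z_l|[\mathbf Z_l])$, which is below any prescribed $\delta$ when her quantizer is fine enough. The privacy leakage is at most $I(\mathbf X^n;J)$, which is bounded by the storage of the GS code. This also holds in the CS model, since the padded key is independent of the identifier and the GS helper data. Therefore, $C(r_0)>z_0-r_0$ in both models. ∎
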